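\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\pO}{\mathsf O}
\newcommand{\pP}{\mathsf P}
\newcommand{\pH}{\mathsf H}
\newcommand{\pF}{\mathsf F}
\newcommand{\pQ}{\mathsf Q}

\title{Can any payoffs guarantee the grand coalition?\\
\large Nested agreements and the right to withdraw in games without externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic process of nested binding agreements of \citet{Heitzig2026} in a setting
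favourable to cooperation. Payoffs come from a strictly superadditive characteristic function, so
there are no externalities, and the per-period surplus of each agreement is shared in proportion to
fixed weights. We ask which of these games guarantee that the grand coalition forms in every
equilibrium.

If terminating an agreement needs unanimous consent, all of them do, at every discount factor.
If any signatory may terminate alone, then from nine players on \emph{none} of them does, once the
players are patient enough. For every such game and every division of the players into camps of at
least six and at least three, patient players have an equilibrium in which, with probability as
close to one as desired, no agreement ever links the camps. This holds even when everybody prefers
every grand state to every other state. Perpetual cycling is impossible with four players or fewer,
and occurs in some game with five. Our equilibria give some moves very small probabilities, as the
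axioms allow. This cannot be avoided in general: under a fixed lower bound on positive transition
probabilities, a large enough grand surplus guarantees the grand coalition at every discount factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

Players who can sign binding agreements, and who gain from each one they sign, might be expected to
end up in a single coalition. \citet{Heitzig2026} examines this expectation in a Markov process whose
states are hierarchies of nested agreements. A state is \emph{grand} if one agreement covers
everybody. He proves that a grand state, once entered, is never left, and then seeks conditions for
\emph{arrival}, that is, for almost sure absorption at a grand state. His main condition on the
per-period payoffs $\pi_i$ is
\begin{equation}\label{eq:star}
\pi_i(y)>\pi_i(x)\quad\text{for every player $i$, every grand $y$ and every non-grand $x$.}\tag{$\star$}
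\end{equation}
It suffices when the termination of an agreement needs unanimous consent. He leaves open whether it
suffices when one signatory may terminate alone, and whether arrival can fail at all under his
axioms. His candidate for failure, obtained under an earlier definition of equilibrium, is driven by
strong externalities and works under both termination rules.

One could conclude that failure takes awkward payoffs, and that the remaining task is to delimit
them. We test this by starting from the other end. Remove all externalities, and let every merger
strictly benefit each participant. \emph{Which of these games guarantee arrival in every
equilibrium?} For nine or more sufficiently patient players the answer does not depend on the game.
Under unanimous termination all of them do, and under unilateral termination none does.

In particular \eqref{eq:star} is not sufficient under unilateral termination. Under that rule arrival
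can also fail by random cycling at all discount factors near one. This answers the first two open
problems of \citet[Section~8]{Heitzig2026}.

\subsection{Related models}

\emph{Renegotiation by consent.}
When agreements can be changed only with the consent of their signatories, games without
externalities tend to reach efficiency; see \citet{SeidmannWinter1998}, \citet{Okada2000} and
especially \citet{HyndmanRay2007}. Persistent inefficiency in that setting is traced to externalities
\citep{GomesJehiel2005,HyndmanRay2007}. Our Theorem~\ref{thm:unan} carries the veto argument of this
literature over to nested agreements. It serves as the benchmark for the main result, and its idea is
not new.

\emph{Agreements that can be broken.}
\citet{KonishiRay2003} introduced equilibrium processes of coalition formation, related them to the
core, and gave examples with cycles. The hierarchical states and the sharing rule used here are those
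of \citet{HeitzigKornek2018}, and the axioms are those of \citet{Heitzig2026}. The earlier cycles known
to us occur in particular games, whereas Theorem~\ref{thm:main} produces one in every game of the
class with at least nine players. In that respect it resembles a folk theorem, such as those of
\citet{AliLiu} for repeated coalitional games. Those rely on history-dependent punishments. Here
behaviour depends only on the agreements in force, and every step must strictly benefit the players
who take it.

\emph{Self-fulfilling instability.}
In the search model of \citet{BurdettImaiWright2004}, one partner looks for a new match because the
other does. The pre-emption that blocks mergers in our construction is an idea of the same kind. The
difference is that it must work against mergers of arbitrary value, and that there are no exogenous
outside opportunities.

\subsection{The story in outline}

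\emph{A quarrel that every game contains.}
Three parties can unite all at once, or two can sign first and admit the third afterwards. The total
payoff is the same. The two \emph{seniors} prefer the second route and the \emph{junior} prefers the
first. So the junior may tear up the hierarchy to obtain equal terms, and a senior may tear up the
equal terms to regain seniority. Three parties cannot sustain this alone, because the same step
cannot be rational in both directions. Two camps of three parties can: they take turns, and the
position of each camp tells the other which way it is going.

\emph{Why the camps do not unite.}
At each state of the quarrel some player would gain from a termination that hurts another. If the
camps signed an agreement, the second player would cancel it in order to forestall the first. The
first would hurry to act before that happened. The agreement would therefore be short-lived, and for
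patient players its value, however large, would not compensate the second player for the risk. She
refuses to sign.

\emph{The main difficulty.}
Such a threat is needed at every state of the quarrel, including those with the fewest agreements. At
those states it must be credible and yet never be carried out. We arrange that it leads into a detour
which its author prefers to standing still, but which everybody, the author included, likes less than
the next step of the quarrel.

\subsection{A map of the results}

Table~\ref{tab:map} summarises the results. Section~\ref{sec:prelim} contains the tool behind both
negative ones, a lemma that extends a partial specification of behaviour to an exact equilibrium on
the whole state space. No proof relies on machine computation.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Statement & Termination & Players & $\delta$\\
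\midrule
Thm~\ref{thm:unan} & arrival in every game and every equilibrium & unanimous & any & all\\
Thm~\ref{thm:four} & no perpetual cycling in any game & unilateral & $n\le4$ & all\\
Prop~\ref{prop:floor} & arrival, given a probability floor and large $v(N)$ & unilateral & any & all\\
\midrule
Prop~\ref{prop:five} & some game has a cycling equilibrium & unilateral & $n=5$ & near $1$\\
Thm~\ref{thm:main} & \textbf{every game has a cycling equilibrium} & unilateral & $n\ge9$ & near $1$\\
Cor~\ref{cor:star} & \eqref{eq:star} does not imply arrival & unilateral & $n\ge9$ & near $1$\\
\bottomrule
\end{tabular}
\caption{The results, all under Assumption~\ref{ass:pay}. How near $\delta$ must be to $1$ depends on
the game and the weights.}\label{tab:map}
\end{table}

\section{The model}\label{sec:model}

Apart from the restriction on payoffs, the definitions are those of \citet[Section~2]{Heitzig2026}.

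\subsection{States and moves}

The player set $N$ has $n\ge2$ elements. A \emph{state} is a family $x$ of subsets of $N$ of size at
least two, called \emph{nodes} or \emph{agreements}, any two of which are disjoint or nested. The set
of states is $\X$. The \emph{blocks} of $x$ are its maximal nodes and the singletons that no node
covers. A state is \emph{grand} if it contains $N$. For non-grand $x$ put $g_x:=x\cup\{N\}$.

A move $m$ at $x$ has a target $\tau(m)$ and a set $R(m)$ of \emph{relevant} players.
\begin{description}
\item[Merge.] For a union $K$ of at least two blocks, $\tau(m)=x\cup\{K\}$ and $R(m)=K$.
\item[Termination.] For a node $K\in x$, the target is $x$ without $K$ and without all nodes that
contain $K$. Under \emph{unanimous} termination $R(m)$ is the block containing $K$. Under
\emph{unilateral} termination there is one such move for each \emph{terminator} $i\in K$, with
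$R(m)=\{i\}$.
\item[Stay.] For each player $i$ there is a move with $\tau(m)=x$ and $R(m)=\{i\}$.
\end{description}
Merges and terminations are called \emph{moving}.

\subsection{Payoffs}

The \emph{children} of a node $K\in x$ are the maximal nodes strictly inside $K$, together with the
singletons of $K$ that these do not cover.

\begin{assumption}[Gains without externalities]\label{ass:pay}
There are weights $w_i>0$ and a characteristic function $v$ with $v(K\cup K')>v(K)+v(K')$ for all
disjoint non-empty $K,K'\subseteq N$, such that
\[
\pi_i(x)=v(\{i\})+\sum_{K\in x:\ i\in K}\frac{w_i}{w(K)}
\Big(v(K)-\sum_{J\text{ child of }K}v(J)\Big),\qquad w(K):=\sum_{j\in K}w_j .
\]
\end{assumption}

Thus each block $K$ earns $v(K)$, and the signatories of a new agreement divide its surplus in
proportion to their weights. This is the myopic weighted Nash rule of \citet{Heitzig2026}, and his
standing assumptions hold. A merge strictly raises the payoff of each member of the new block. A
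termination strictly lowers the payoff of each member of the block it breaks. Neither affects anybody
else.

\subsection{Evaluations and equilibrium}

Fix $\delta\in(0,1)$. A \emph{process} is a stochastic matrix $p$ on $\X$. Its \emph{evaluations} are
defined by
\begin{equation}\label{eq:bellman}
\ell_i(x)=(1-\delta)\pi_i(x)+\delta\ell_i^+(x),\qquad \ell_i^+(x):=\sum_y p_{x\to y}\,\ell_i(y),
\end{equation}
so that $\ell_i=(1-\delta)\sum_{t\ge0}\delta^tp^t\pi_i$. Write $y\succ_i^xz$ if $\ell_i(y)>\ell_i(z)$,
or if $\ell_i(y)=\ell_i(z)$ and $y=x\ne z$.

A move $m$ at $x$ is \emph{profitable} if $\ell_i(\tau(m))\ge\ell_i^+(x)$ for all $i\in R(m)$. It is
\emph{dominated} if some move $m'$ at $x$ has $R(m')\subseteq R(m)$ and $\tau(m')\succ_i^x\tau(m)$ for
all $i\in R(m')$. It is \emph{rational} if it is profitable and undominated. A rational move $m$ is a
\emph{favourite} of a player $i\in N$, relevant or not, if no rational $m'$ at $x$ has
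$\tau(m')\succ_i^x\tau(m)$.

\begin{definition}[Equilibrium]
A process is an \emph{equilibrium} if at every state $x$:
\begin{enumerate}[label=(E\arabic*),nosep]
\item\label{E1} each $y\ne x$ with $p_{x\to y}>0$ is the target of a rational move;
\item\label{E2} if some moving move is rational, then $p_{x\to x}<1$;
\item\label{E3} the target of every favourite of every player has positive probability.
\end{enumerate}
\end{definition}

We call $y\ne x$ an \emph{exit} of $x$ if $p_{x\to y}>0$, and $x$ \emph{absorbing} if it has no exit.
The set of equilibria is unchanged if each $\pi_i$ is replaced by a positive affine transform $u_i$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Four facts about rational moves}

The following facts are taken from \citet{Heitzig2026}. Part (c) is his persistence argument, applied
to an arbitrary new agreement.

\begin{lemma}\label{lem:basic}
Let $p$ satisfy \ref{E1}.
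\begin{enumerate}[label=(\alph*),nosep]
\item A rational moving move strictly raises the evaluation of each relevant player.
\item No two states are exits of each other.
\item Under unilateral termination, if $x\cup\{K\}$ is an exit of $x$, then no member of $K$ has a
rational termination at $x\cup\{K\}$. In particular, a grand state that is an exit of some state is
absorbing.
\item For each profitable $m$ at $x$ there is a rational $m'$ at $x$ with $R(m')\subseteq R(m)$ and
$\ell_i(\tau(m'))\ge\ell_i(\tau(m))$ for all $i\in R(m')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise that player's stay dominates it.
(b) One move would form some node and the other would terminate it. They would share a relevant
player, contrary to (a).
(c) A termination by $j\in K$ at $x\cup\{K\}$ leads to $x$ or to the target of a termination by $j$ at
$x$. If it were rational, then by (a) that stay or termination of $j$ at $x$ would dominate the merge.
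(d) Pass to a dominating move for as long as one exists. Relevant sets can only shrink, and the
players who remain ascend strictly in $\succ_i^x$, so the procedure stops. Profitability is preserved
at each step.
\end{proof}

We also use an immediate consequence of \eqref{eq:bellman}. If $y$ is the only exit of $x$, then
$\ell_i(x)$ is an average of $\pi_i(x)$ and $\ell_i(y)$ with two positive weights.

\subsection{From a skeleton to an equilibrium}

An equilibrium must prescribe behaviour at every state, and the usual fixed-point argument does not
deliver \ref{E3} \citep[Appendix~B]{Heitzig2026}. We show that it is enough to prescribe behaviour at
a few states, provided this is done with strict inequalities. Termination is unilateral in this
subsection, and $\delta$ is fixed.

A \emph{rival} of a moving move $m$ at $x$ is a move $m'$ at $x$, possibly a stay, with
$R(m')\subseteq R(m)$ and $\tau(m')\ne\tau(m)$. We say that $m$ \emph{beats} $m'$ if some
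$i\in R(m')$ has $\ell_i(\tau(m))>\ell_i(\tau(m'))$. The move $m$ is \emph{firm} if it beats all its
rivals and $\ell_i(\tau(m))>\ell_i^+(x)$ for all $i\in R(m)$. A firm move is rational, and it remains
firm when the process is perturbed slightly.

A move from $x$ to $y$ is \emph{vetoed} if some relevant player strictly prefers to $y$ either $x$ or
the target of one of her own terminations at $x$. It is \emph{outclassed} if $x$ has an exit that all
$n$ players strictly prefer to $y$.

\begin{definition}[Skeleton]
Let $q$ be a process. Call its absorbing states \emph{idle} and all other states \emph{active}. Then
$q$ is a \emph{skeleton with class} $\Gamma$ if, for the evaluations of $q$:
\begin{enumerate}[label=(S\arabic*),nosep]
\item\label{S1} all diagonal entries are positive, and every exit is the target of a firm move;
\item\label{S2} $\Gamma$ is a closed communicating class on which no $\pi_i$ is constant, and it is
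reached almost surely from every active state;
\item\label{S3} if $x$ is idle and non-grand, then $g_x$ is idle;
\item\label{S4} every move from a state in $\Gamma$ to a state outside $\Gamma$ is vetoed or
outclassed.
\end{enumerate}
\end{definition}

\begin{lemma}[Completion]\label{lem:completion}
Every neighbourhood of a skeleton with class $\Gamma$ contains an equilibrium in which $\Gamma$ is a
closed communicating class and no non-grand state is absorbing.
\end{lemma}

\begin{proof}
The words idle and active always refer to the skeleton $q$, under which $\ell=\pi$ at idle states.
Shrink the neighbourhood to a relatively open set $U$ of processes on which the positive entries of
$q$ stay positive, the strict inequalities behind \ref{S4} persist, and
\begin{equation}\label{eq:idle}
\pi_i(y)<\pi_i(z)\ \Longrightarrow\ \ell_i(y)<\ell_i(z)\qquad\text{for idle $y,z$ and all $i$.}
\end{equation}
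Among the processes in $U$ that satisfy \ref{S1} and keep $\Gamma$ closed, choose $p$ whose set $E$ of
positive off-diagonal entries is maximal. Every nearby process with the same $E$ qualifies too. The
differences $\ell_i(y)-\ell_i(z)$ and $\ell_i(y)-\ell_i^+(z)$ are rational functions of
$(p_e)_{e\in E}$, whose denominator $\det(I-\delta p)$ vanishes at no stochastic matrix. We may
therefore assume that each of them is either identically zero or non-zero at $p$.

\emph{Step 1: every firm move that does not lead out of $\Gamma$ has positive probability.}
Otherwise transfer a little probability to it from the diagonal. Since firmness is an open condition,
this contradicts the maximality of $E$.

\emph{Step 2: ties.} Call a state \emph{live} if no $\pi_i$ is constant on the set of states reachable
from it along $E$, itself included. We claim that if $y\ne z$ and at least one of them is live, then
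$\ell_i(y)\ne\ell_i(z)$ and $\ell_i(y)\ne\ell_i^+(z)$ for every $i$. It suffices to find one
stochastic matrix, with off-diagonal support inside $E$, at which both differences are non-zero. If
$\pi_i(y)\ne\pi_i(z)$, take the identity. If both equal $c$, take a shortest path in $E$ from the set
$\{y,z\}$ to a state where $\pi_i\ne c$. It starts at one of the two states and avoids the other. Give
its edges probability $1/2$, and put all remaining mass on the diagonal. Then $\ell_i$ and $\ell_i^+$
both differ from $c$ at the starting state, and both equal $c$ at the other.

\emph{Step 3: no non-grand state is absorbing under $p$.} Suppose $x$ is. Then $x$ is idle and
$\ell^+(x)=\ell(x)$. If some player strictly gains from a termination at $x$, take the termination that
is best for her. By \eqref{eq:idle} its target is active, hence live by \ref{S2}. By Step~2 it is her
unique best option, so it is firm. Now suppose that nobody strictly gains from a termination. By
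\ref{S3} and \eqref{eq:idle}, the merge to $g_x$ strictly benefits all its relevant players. Among the
merges with that property take one whose relevant set is minimal. Each of its rivals has a relevant
player who does not strictly gain from the rival, so this merge is firm. Either case contradicts
Step~1.

\emph{Step 4: every non-grand state is live.} By \eqref{eq:idle}, an edge of $E$ between idle states is
a merge. So by Step~3, from any non-grand state we can follow $E$ either to an active state, and hence
to $\Gamma$, or by merges alone to a grand state. In the second case every player's payoff strictly
rises along the way.

\emph{Step 5: the axioms.} Among the targets of the moves at any one state, stays included, at most
one is grand. By Steps~2 and~4, no comparison entering the rationality of a moving move is a tie. So
every rational moving move is firm. Now \ref{E1} follows from \ref{S1}. Axiom \ref{E2} follows from
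Step~1 outside $\Gamma$, and it holds on $\Gamma$, where no state is absorbing. Axiom \ref{E3} holds
for stays because the diagonal is positive, and by Step~1 for all other moves that do not lead out of
$\Gamma$. A move that does lead out of $\Gamma$ is nobody's favourite. If it is vetoed, it is
dominated. If it is outclassed, everybody strictly prefers an exit, and that exit is the target of a
rational move.
\end{proof}

\subsection{How patient players compare states}

The next lemma is the standard expansion of discounted values into an average and a bias term
\citep{Blackwell1962}. Evaluations are computed from payoffs $u=(u_i)_{i\in N}$.

\begin{lemma}\label{lem:patient}
Let $q$ be a fixed process with positive diagonal that satisfies \ref{S2}, and let $\bar u$ be the
stationary mean of $u$ on $\Gamma$. Suppose that $q\Phi-\Phi=\bar u-u$ on the active states. Then there
is a constant vector $c$ such that, on the active states, as $\delta\to1$,
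\[
\ell=\bar u+(1-\delta)\big(\Phi-c+o(1)\big),\qquad \ell^+=\bar u+(1-\delta)\big(q\Phi-c+o(1)\big).
\]
\end{lemma}

\begin{proof}
The active states form a closed set. On it,
\[
\frac{\ell-\bar u}{1-\delta}=\sum_{t\ge0}\delta^t\big(q^t\Phi-q^{t+1}\Phi\big)
=\Phi-(1-\delta)\sum_{t\ge0}\delta^tq^{t+1}\Phi ,
\]
and $q^t\Phi$ converges to the stationary mean $c$ of $\Phi$. Apply $q$ to obtain the second formula.
\end{proof}

We shall describe skeletons through \emph{schedules}. A schedule assigns to each state $x$ of some set
a moving move, with target $\sigma(x)$ in that set, and a \emph{duration} $T(x)>0$. All orbits of
$\sigma$ must end in a single cycle $\Gamma$. Let $\bar u$ be the duration-weighted mean of $u$ on
$\Gamma$. Define the \emph{deficit} $d$, and a function $h$ on the scheduled states, by
\begin{equation}\label{eq:h}
d(x):=\bar u-u(x),\qquad h(\sigma(x))-h(x)=T(x)\,d(x),
\end{equation}
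with $h=0$ at one state of $\Gamma$. This is consistent because the increments sum to zero around
$\Gamma$. Player $i$ is \emph{short} at $x$ if $d_i(x)>0$. So $h_i$ rises along the schedule exactly at
the states where $i$ is short.

For large $M$, let the process leave a scheduled state $x$ for $\sigma(x)$ with probability
$1/(MT(x))$, and remain at $x$ otherwise. Its stationary mean is $\bar u$, and $\Phi=Mh$ solves the
equation of Lemma~\ref{lem:patient} at the scheduled states.

\section{Arrival: what can be guaranteed}\label{sec:positive}

\subsection{Unanimous termination}

\begin{theorem}\label{thm:unan}
Under Assumption~\ref{ass:pay} and unanimous termination, for every $n$ and every $\delta\in(0,1)$,
every process satisfying \ref{E1} and \ref{E2} is almost surely absorbed at a grand state.
\end{theorem}

\begin{proof}
We first show that $\ell_i\ge\pi_i$. Let $z$ minimise $\ell_i$ on a level set $\{\pi_i=c\}$. An exit of
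$z$ either lies in that set or changes $i$'s payoff, and in the second case $i$ is relevant to the
move. By Lemma~\ref{lem:basic}(a), $\ell_i^+(z)\ge\ell_i(z)$, and \eqref{eq:bellman} gives
$\ell_i(z)\ge c$.

Now let $x$ maximise $\pi_i$ on a closed communicating class. The value $\ell_i(x)\ge\pi_i(x)$ is an
average of $\pi_i$ with positive weight on every state of the class, so $\pi_i$ is constant there.
Every moving move changes somebody's payoff, so the class is a single state $x$. If $x$ were not grand,
then $\ell_i(g_x)\ge\pi_i(g_x)>\pi_i(x)=\ell_i(x)=\ell_i^+(x)$ for all $i$. Lemma~\ref{lem:basic}(d)
would then give a rational moving move at $x$, contrary to \ref{E2}.
\end{proof}

\subsection{At most four players}

\begin{theorem}\label{thm:four}
Under Assumption~\ref{ass:pay} and unilateral termination, let $n\le4$ and $\delta\in(0,1)$. Then every
closed communicating class of a process satisfying \ref{E1} is a single state.
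\end{theorem}

\begin{proof}
Let $\Gamma$ be such a class with at least two states. By Lemma~\ref{lem:basic}(c) it contains no grand
state. If $n=4$, a non-grand state with a block $K$ of size three can be entered from a non-grand state
only by forming $K$. By Lemma~\ref{lem:basic}(c) its only possible exit is then grand, so it is not in
$\Gamma$ either.

The remaining states consist of zero, one or two disjoint pairs, and the moves among them add or delete
one pair. For $n\le3$ their graph is a tree. For $n=4$ it consists of three quadrilaterals that share
the vertex $\emptyset$. By Lemma~\ref{lem:basic}(b), $\Gamma$ must therefore contain a cycle of exits
\[
\emptyset\to\{K\}\to\{K,K'\}\to\{K'\}\to\emptyset ,
\]
and its three non-empty states have no other exit. Let $j\in K$ be a rational terminator at
$\{K,K'\}$, and put $c:=\pi_j(\{K\})=\pi_j(\{K,K'\})>\pi_j(\{K'\})$. Since
$\ell_j(\{K,K'\})<\ell_j(\{K'\})$, the single-exit average at $\{K,K'\}$ gives $c<\ell_j(\{K,K'\})$.
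The averages at $\{K\}$ and at $\{K'\}$ then give
\[
\ell_j(\{K\})<\ell_j(\{K,K'\})<\ell_j(\{K'\})<\ell_j(\emptyset).
\]
So $j$ loses by signing $K$ at $\emptyset$, contrary to Lemma~\ref{lem:basic}(a).
\end{proof}

The case $n=3$ is already in \citet[Theorem~5.3]{Heitzig2026}. By his Theorem~4.5, an absorbing state
$x$ of an equilibrium is grand unless some player is exactly indifferent between $x$ and the target of
one of her terminations at $x$. Barring such ties, Theorem~\ref{thm:four} therefore gives arrival for
$n\le4$.

\subsection{A floor on the probabilities}

The next result marks a limit on what any negative theorem can achieve. Its proof uses nothing about
the payoffs except the stated bounds.

\begin{proposition}\label{prop:floor}
Assume unilateral termination, and let $\eta\in(0,1]$. Suppose that all payoffs at non-grand states lie
in $[0,\rho]$, and that all payoffs at grand states are at least $\Lambda>\rho\,(2/\eta)^{|\X|}$. Then
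for every $\delta\in(0,1)$, every equilibrium whose positive entries are all at least $\eta$ is almost
surely absorbed at a grand state.
\end{proposition}

\begin{proof}
Let $Y$ be the closed set of states from which no grand state is reachable. By
Lemma~\ref{lem:basic}(c) it suffices to show that $Y$ is empty. Suppose not, and take $x\in Y$ with the
fewest nodes. All evaluations on $Y$ are at most $\rho$.

We claim that $\ell_i(g_x)>\rho$ for all $i$. This is clear if $\delta\le1/2$ or if $g_x$ is absorbing.
Otherwise $x$ cannot be the only exit of $g_x$. If it were, everybody would have
$\ell_i(g_x)>\ell_i(x)$, contrary to Lemma~\ref{lem:basic}(a). So $g_x$ has an exit with fewer nodes
than $x$, and this exit is not in $Y$. Hence a path of at most $|\X|$ steps leads from $g_x$ into a
grand state, which is absorbing by Lemma~\ref{lem:basic}(c). This gives
$\ell_i(g_x)\ge(\delta\eta)^{|\X|}\Lambda>\rho$.

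The merge to $g_x$ is thus profitable at $x$. By Lemma~\ref{lem:basic}(d), some player values the
target of some rational move at more than $\rho$. Her favourite then leads out of $Y$, and it has
positive probability by \ref{E3}. This is a contradiction.
\end{proof}

Under Assumption~\ref{ass:pay}, with the normalisation $v(\{i\})=0$, the bounds hold as soon as $v(N)$
is large enough relative to $\eta$, the weights and the other values of $v$.

\section{Arrival: what cannot be guaranteed}\label{sec:negative}

Termination is unilateral from now on. In each construction a function $h$ is defined on the active
states. We say that $i$ \emph{prefers} an active state $y$ to a state $z$ if either $z$ is active and
$h_i(z)<h_i(y)$, or $z$ is idle and $i$ is short at $z$. The words beats, vetoed and outclassed are
first read in this sense. Lemma~\ref{lem:patient} will then turn each such preference into
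$\ell_i(y)>\ell_i(z)$ for $\delta$ near one.

\subsection{Five players}

We begin with an example. It shows the method in a simple case, and it shows that
Theorem~\ref{thm:four} is sharp.

\begin{proposition}\label{prop:five}
There is a five-player game satisfying Assumption~\ref{ass:pay}, with equal weights, that has under
unilateral termination, for every $\delta$ close enough to $1$, an equilibrium in which $\emptyset$
belongs to a closed communicating class of ten non-grand states.
\end{proposition}

\begin{proof}
Let $N=\{1,\dots,5\}$, write $12$ for $\{1,2\}$ and so on, and for small $\xi>0$ put
\[
v(K)=12\cdot\mathbf 1[\{1,2\}\subseteq K]+12\cdot\mathbf 1[\{4,5\}\subseteq K]
+3\cdot\mathbf 1[\{1,2,3\}\subseteq K\text{ or }\{3,4,5\}\subseteq K]+\xi(|K|-1)
\]
for non-empty $K$. Each term is superadditive, the last one strictly. Take $u=\pi$ and the following
cyclic schedule, and let all other states be idle. The payoffs shown are the limits as $\xi\to0$.
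\[
\begin{array}{llccl}
&\text{state}&\pi&\text{duration}&\text{move}\\\hline
z_0&\{12,45\}&(6,6,0,6,6)&\xi&\text{form }123\\
z_1&\{12,123,45\}&(7,7,1,6,6)&2&4\text{ ends }45\\
z_2&\{12,123\}&(7,7,1,0,0)&\xi&3\text{ ends }123\\
z_3&\{12\}&(6,6,0,0,0)&\xi&1\text{ ends }12\\
z_4&\emptyset&(0,0,0,0,0)&\xi&\text{form }123\\
z_5&\{123\}&(5,5,5,0,0)&\xi&\text{form }45\\
z_6&\{123,45\}&(5,5,5,6,6)&1&1\text{ ends }123\\
z_7&\{45\}&(0,0,0,6,6)&\xi&\text{form }345\\
z_8&\{45,345\}&(0,0,1,7,7)&\xi&\text{form }12\\
z_9&\{12,45,345\}&(6,6,1,7,7)&1&3\text{ ends }345
\end{array}
\]
In the limit $\bar u=(\frac{25}4,\frac{25}4,2,\frac{25}4,\frac{25}4)$. We use only statements that
somebody is short, and these persist for small $\xi$. Every relevant player of a scheduled move is short
at its source, so the move beats the stays.

Next, every moving move at a state of the cycle has a relevant player who is short at its target. A
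terminator is left with at most $6$, and with $0$ if she is player $3$. For a merge forming $K$ we have
$v(K)<\sum_{i\in K}\bar u_i$ unless $K$ is $123$, $345$ or $N$. In the first two cases either player
$3$ receives $1$ or the other two members receive $5$. If $K=N$, the payoffs have the same sum $27$ as
$\bar u$. They differ from $\bar u$, because $\pi_1-\pi_3$ is an integer, so somebody is short. Hence
all moves out of the cycle are vetoed, and all rivals with idle targets are beaten.

Three kinds of rival remain: ending $12$ at $z_0$, with target $z_7$; forming $12$ at $z_4$, with
target $z_3$; and ending $45$ at $z_7$, with target $z_4$. In each case the rival's relevant players
are short at every state of the cycle from the rival's target up to and including the current state. By
\eqref{eq:h} the scheduled move beats the rival.

By Lemma~\ref{lem:patient}, the process belonging to the schedule, with $M$ large and fixed, is a
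skeleton for all $\delta$ near one. Apply Lemma~\ref{lem:completion}.
\end{proof}

\subsection{Every game with nine or more players}

In the example, unwanted mergers are blocked because they pay somebody too little. In the main theorem
the mergers between the camps may pay any amount.

\begin{theorem}[A permanent schism in every game]\label{thm:main}
Assume unilateral termination. Let $v$ and $w$ be arbitrary subject to Assumption~\ref{ass:pay}, and
partition $N$ into camps $N_1,N_2$ with $|N_1|\ge6$ and $|N_2|\ge3$. There are a set $\Gamma$ of twelve
states, none with a node that meets both camps, an irreducible stochastic matrix $q_\Gamma$ on
$\Gamma$, and $\bar\delta<1$ with the following property. For every $\delta\in(\bar\delta,1)$ and every
$\varepsilon>0$ there is an equilibrium in which
\begin{enumerate}[label=(\roman*),nosep]
\item $\Gamma$ is a closed communicating class, with transition probabilities within $\varepsilon$ of
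$q_\Gamma$;
\item with probability at least $1-\varepsilon$, the process started at $\emptyset$ enters $\Gamma$ and
never forms an agreement that meets both camps;
\item no non-grand state is absorbing.
\end{enumerate}
\end{theorem}

Since $q_\Gamma$ does not depend on $\delta$, the cycle does not slow down as the players become more
patient.

\begin{corollary}\label{cor:star}
For every $n\ge9$ there is a symmetric convex game with equal weights that satisfies \eqref{eq:star}
and has, under unilateral termination and for all $\delta$ near one, an equilibrium in which arrival
fails. The game can be chosen so that total payoff on a closed class is an arbitrarily small fraction
of $v(N)$.
\end{corollary}

\begin{proof}
Let $v(K)=a^{|K|}$ for non-empty $K$, with $a>2n$. At a non-grand state each payoff is at most
$a^{n-1}$, so the total is at most $(n/a)\,v(N)$. At a grand state each payoff is at least
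$(a^n-na^{n-1})/n>a^{n-1}$. Apply Theorem~\ref{thm:main}.
\end{proof}

The rest of this section proves the theorem. Constants $\kappa$, $L$, $\theta$, $M$ and $\bar\delta$
are chosen in that order. Asymptotic notation refers to $L\to\infty$ until $L$ is fixed.

\subsection{The quarrel}

Divide $N_1$ into three \emph{units} of at least two players each, and $N_2$ into three non-empty
units. Fix a state $x^\circ$ whose blocks are the six units and in which every node has two children.
Name the units of $N_1$ as $A,B,C$ in such a way that
\[
\beta:=\frac{v(A\cup B)-v(A)-v(B)}{w(A\cup B)}
\]
is the largest such ratio among the three pairs of units. Name $A',B',C'$ and define $\beta'$ likewise
in $N_2$. The units $A,B,A',B'$ are \emph{seniors}, and $C,C'$ are \emph{juniors}. We write $AB$ for
$A\cup B$, and we measure payoffs by
\[
u_i(x):=\big(\pi_i(x)-\pi_i(x^\circ)\big)/w_i .
\]
The first camp will occupy the following \emph{positions}, described relative to $x^\circ$.
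\[
\begin{array}{lll}
\text{position}&\text{change in the nodes}&(u_A,u_B,u_C)\\\hline
\pO\ \text{(open)}&\text{none}&(0,0,0)\\
\pP\ \text{(pair)}&\text{add }AB&(\beta,\beta,0)\\
\pH\ \text{(hierarchy)}&\text{add }AB\text{ and }ABC&(\beta+\lambda,\beta+\lambda,\lambda)\\
\pF\ \text{(flat)}&\text{add }ABC&(f,f,f)\\
\pO_A&\text{remove }A&(-s_A,0,0)\\
\pO_C&\text{remove }C&(0,0,-s_C)\\
\pP_C&\text{add }AB,\text{ remove }C&(\beta,\beta,-s_C)
\end{array}
\]
Here $\lambda,s_A,s_C>0$ and $f=\lambda+\beta\,w(AB)/w(ABC)$. Therefore
\[
\alpha:=\beta+\lambda-f>0,\qquad \gamma:=f-\lambda>0 .
\]
These are the seniors' loss and the junior's gain from equal terms. The second camp has positions
$\pO,\pP,\pH,\pF$, with primed constants, and one further position $\pQ$, obtained from $\pO$ by adding
$A'C'$. At $\pQ$ we have $u_{B'}=0<u_{A'}\le\beta'$.

A word such as $\pF\pP$ denotes the state with the first camp at $\pF$ and the second at $\pP$. In all
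such states the members of a unit have the same $u_i$, so we use units as indices. When a unit is said
to end a node, one fixed member of it is the terminator. A camp at $\pH$ or $\pF$ is a single block,
and we call it \emph{united}.

Since $f>0$, we can fix $\kappa$ with
\begin{equation}\label{eq:kappa}
1<\kappa<(\beta+\lambda)/\alpha .
\end{equation}
Table~\ref{tab:cycle} defines the cycle $\Gamma=\{x_0,\dots,x_{11}\}$, with indices taken modulo $12$.
Its last two columns are used later. We normalise $h(x_0)=0$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccl@{\qquad}cc@{}}
\toprule
$k$&$x_k$&duration&scheduled move&leaver $j_k$&guard $i_k$\\
\midrule
0&$\pH\pH$&$L^6/\kappa$&$C$ ends $ABC$&$C$&$B$\\
1&$\pP\pH$&$1$&$B$ ends $AB$&$B$&$A'$\\
2&$\pO\pH$&$1$&form $ABC$&$C'$&$A'$\\
3&$\pF\pH$&$L^5$&$C'$ ends $A'B'C'$&$C'$&$A'$\\
4&$\pF\pP$&$1$&$A'$ ends $A'B'$&$A'$&$C$\\
5&$\pF\pO$&$L^2$&form $A'B'C'$&$A$&$C$\\
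6&$\pF\pF$&$1$&$B$ ends $ABC$&$B$&$C$\\
7&$\pO\pF$&$L^3$&form $AB$&$A'$&$C'$\\
8&$\pP\pF$&$1$&form $ABC$&$A'$&$C'$\\
9&$\pH\pF$&$L^4$&$A'$ ends $A'B'C'$&$A'$&$C'$\\
10&$\pH\pO$&$1$&form $A'B'$&$C$&$B$\\
11&$\pH\pP$&$1$&form $A'B'C'$&$C$&$B$\\
\bottomrule
\end{tabular}
\caption{The cycle $\Gamma$. It consists of all the states in $\{\pO,\pP,\pH,\pF\}^2$ in which at least
one camp is united.}\label{tab:cycle}
\end{table}

The total duration is asymptotic to $L^6/\kappa$. The first camp spends $(1+o(1))L^5$ of it at $\pF$
and $O(L^3)$ at $\pO$ or $\pP$. The second spends $(1+o(1))L^4$ at $\pF$ and $O(L^2)$ at $\pO$ or
$\pP$. A unit's deficit depends only on the position of its own camp, and we obtain
\begin{equation}\label{eq:deficits}
\begin{array}{c|cccc}
&d_A=d_B&d_C&d_{A'}=d_{B'}&d_{C'}\\\hline
\pH&\sim-\kappa\alpha/L&\sim\kappa\gamma/L&\sim-\kappa\alpha'/L^2&\sim\kappa\gamma'/L^2\\
\pF&\to\alpha&\to-\gamma&\to\alpha'&\to-\gamma'
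\end{array}
\end{equation}
At $\pO,\pP,\pO_A,\pO_C$ and $\pP_C$ the deficits of all three units of the camp have positive limits.
So does the deficit of $A'$ at $\pQ$. In particular $h=O(L^5)$ on $\Gamma$.

\subsection{The detours}

Let $J:=\{2,5,7,8,10,11\}$ be the set of indices at which the scheduled move is a merge. We extend the
schedule by four detours:
\[
\begin{array}{ll}
\text{(I)}&y_2:=\pO\pP\ \to\ \pO_C\pP\ \to\ \pO_C\pO\ \to\ \pO_C\pF\ \to\ x_7,\\[2pt]
\text{(II)}&y_5:=\pO_A\pO\ \to\ \pO_A\pF\ \to\ x_7,\\[2pt]
\text{(III)}&y_7:=\pO\pO\ \to\ \pO\pQ\ \to\ \pP\pQ\ \to\ \pH\pQ\ \to\ x_{10},
\qquad y_8:=\pP\pO\ \to\ \pP\pQ,\\[2pt]
\text{(IV)}&y_{10}:=\pP_C\pO\ \to\ y_{11}:=\pP_C\pP\ \to\ \pP_C\pH\ \to\ x_1 .
\end{array}
\]
In the first two steps of (I), $C$ ends the node $C$ and then $A'$ ends $A'B'$. In the step
$\pH\pQ\to x_{10}$, $A'$ ends $A'C'$. All other arrows are merges. For $k\in J$ the \emph{leaver} $j_k$
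of Table~\ref{tab:cycle} has a termination from $x_k$ to $y_k$. For $k\notin J$ put $y_k:=x_{k+1}$, so
that the same is true. In every case $j_k$ is short at $x_k$.

We also schedule a path from $\emptyset$ to $x^\circ=y_7$ that forms the nodes of $x^\circ$ one at a
time, from the bottom up, with the node $B$ last. Its states before $x^\circ$ are the \emph{entry
states}. They lack the node $B$, so they differ from all the states above. At each of them $u\le0$, so
all deficits have positive limits.

Give duration $L^7$ to the last entry state, $L^6$ to $\pO_C\pF$, and $L$ to $y_5$. The durations of
$y_2,y_7,y_8,y_{10},y_{11}$ are chosen in the next lemma. All other new states have duration $1$.

\begin{lemma}[Rankings]\label{lem:rank}
For large $L$ the five remaining durations can be chosen positive and such that:
\begin{enumerate}[label=(\alph*),nosep]
\item for $k\in J$, the leaver $j_k$ prefers $y_k$ to $x_k$, and every player prefers $x_{k+1}$ to
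$y_k$;
\item every player prefers each state of $\Gamma$ to each entry state, and the players of $N_1$ prefer
each state of $\Gamma$ to each of $y_2,\pO_C\pP,\pO_C\pO,\pO_C\pF$;
\item the players of $N_1$ prefer each of $x_5,x_{10}$ to each of $y_7,y_8$;
\item $A$ prefers $x_{10}$ to $y_5$, and $A'$ and $B'$ prefer each of $x_1,x_2$ to each of $y_7,y_8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k\in\{2,7,8,11\}$, equation \eqref{eq:h} gives
\[
h(\sigma(y_k))-h(x_k)=
\begin{cases}
-L^6\,d(\pO_C\pF)+O(L^5),&k=2,\\
L^4\,d(x_9)+O(L^3),&k=7,8,\\
\kappa^{-1}L^6\,d(x_0)+O(1),&k=11.
\end{cases}
\]
Put $G_2:=L^6$, $G_7=G_8:=L^4$ and $G_{11}:=L^5$. By \eqref{eq:deficits}, the coordinate of $j_k$ in
this vector is asymptotic to a positive multiple of $G_k$. Every other unit's coordinate is negative or
$o(G_k)$, with the exception of $B'$ when $k=7,8$. Choose $T(y_k)$ so that
\begin{equation}\label{eq:mid}
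h_{j_k}(y_k)=\tfrac12\big(h_{j_k}(x_k)+h_{j_k}(x_{k+1})\big).
\end{equation}
We have $h(x_{k+1})-h(x_k)=o(G_k)$, and all deficits at $y_k$ have positive limits. Hence $T(y_k)$ is
asymptotic to a positive multiple of $G_k$, and for some constant $c>0$
\begin{equation}\label{eq:loss}
h_i(y_k)\le h_i(x_k)-cG_k\qquad\text{for every unit $i\ne j_k$, except $B'$ when $k=7,8$.}
\end{equation}
Since $j_k$ is short at $x_k$, \eqref{eq:mid} and \eqref{eq:loss} prove (a) for these $k$, apart from
the exception. There we use that $h_{B'}=h_{A'}$ on $\Gamma$ and that $d_{B'}\ge d_{A'}$ along (III).
These give $h_{B'}(y_k)\le h_{A'}(y_k)<h_{B'}(x_{k+1})$.

For $k=10$ we have $h_C(y_{11})>h_C(x_{11})>h_C(x_{10})$, so \eqref{eq:mid} can be met with a positive
duration, of order $1/L$. For every other unit, $h_i(y_{10})<h_i(y_{11})<h_i(x_{11})$ by
\eqref{eq:loss}.

For $k=5$,
\[
h(y_5)=h(x_6)-L\,d(y_5)+O(1)=h(x_5)+L^2d(x_5)+O(L).
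\]
The first expression shows that everybody prefers $x_6$ to $y_5$. The second shows that $A$ prefers
$y_5$ to $x_5$.

(b) On $\Gamma$ and the detours $h=O(L^6)$. So at the entry states each $h_i$ is negative of order
$L^7$. At the four listed states of (I), $h_i$ is negative of order $L^6$ for $i\in N_1$, while
$h=O(L^5)$ on $\Gamma$.

(c) For $i\in N_1$ the values $h_i(x_5),\dots,h_i(x_{10})$ differ by $O(L^3)$, because
$d_i(x_9)=O(1/L)$. Now use \eqref{eq:loss} with $G_k=L^4$.

(d) This is where \eqref{eq:kappa} is needed. By \eqref{eq:deficits},
\begin{align*}
h_A(x_{10})-h_A(x_6)&=L^3d_A(x_7)+L^4d_A(x_9)+O(1)=\big(\beta+\lambda-\kappa\alpha+o(1)\big)L^3>0,\\
h_{A'}(x_9)-h_{A'}(x_k)&=L^5d_{A'}(x_3)+L^3d_{A'}(x_7)+O(L^2)=\big(1-\kappa+o(1)\big)\alpha'L^3<0
\end{align*}
for $k=1,2$, and likewise for $B'$. By (a), $A$ prefers $x_6$ to $y_5$. By (a), and since they are
short at $x_8$, both $A'$ and $B'$ prefer $x_9$ to $y_7$ and to $y_8$.
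\end{proof}

Call a merge \emph{crossing} if the node it forms meets both camps. The targets of the crossing merges
at states of $\Gamma$ are the \emph{race states}. The active states will be the scheduled states and
the race states, and all other states will be idle. Two observations dispose of idle targets.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} After a termination at a scheduled state, the terminator receives at most her payoff at
$\pP$. So she is short at the target.
\item\label{O2} After a merge of two units of a camp at $\pO$, a participating senior receives at most
her payoff at $\pP$, by the choice of the seniors. So she is short at the target.
\end{enumerate}

\begin{lemma}[Moves within the camps]\label{lem:within}
For large $L$, every scheduled move beats all its rivals. Every move that leads out of $\Gamma$ and is
not a crossing merge is vetoed or outclassed.
\end{lemma}

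\begin{proof}
We first list what terminations do to a camp at $\pO,\pP,\pH$ or $\pF$. Ending $ABC$ turns $\pH$ into
$\pP$ and $\pF$ into $\pO$. Ending $AB$ turns $\pH$ and $\pP$ into $\pO$. The same holds in the second
camp. In the first camp, ending $A$ turns all four positions into $\pO_A$. Ending $C$ turns $\pH$ and
$\pP$ into $\pP_C$, and turns $\pO$ and $\pF$ into $\pO_C$. Ending any other node of $x^\circ$ leads to
an idle state or an entry state.

\emph{Rivals.} By \eqref{eq:deficits} and the sentences following it, every relevant player of a
scheduled move is short at its source. So the stays are beaten. Every other rival is a termination or a
merge of two units of a camp at $\pO$. If its target is idle, it is beaten by \ref{O1} or \ref{O2}. The
rivals with active targets are the following.
\[
\begin{array}{l|ccccccccc}
\text{source}&x_0&x_2&x_5&x_7&x_8&x_{11}&\pO_C\pO&\pP\pQ&y_{11}\\\hline
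\text{rival's target}&\pP_C\pH&x_1&x_4&\pO_A\pF&x_7,\ \pO_A\pF&x_{10}&\pO_C\pP&\pO\pQ&y_{10}
\end{array}
\]
In addition, a termination at an entry state may lead to an earlier entry state. In every case the
schedule leads from the rival's target to the scheduled target, and the rival's relevant players are
short at the source of each step on the way. By \eqref{eq:h} the rival is beaten.

\emph{Merges out of $\Gamma$.} A non-crossing merge at a state of $\Gamma$ stays in $\Gamma$ unless it
joins a junior with one senior. Its target is then idle, and \ref{O2} gives a veto, except for the
merge from $x_{10}$ to $\pH\pQ$. That one is vetoed by $A'$, who is short at $\pH\pQ$ and so prefers
$\sigma(\pH\pQ)=x_{10}$.

\emph{Terminations out of $\Gamma$.} Those that lead to idle states or entry states are vetoed, by
\ref{O1} and Lemma~\ref{lem:rank}(b). Those from $x_k$ to $y_k$ with $k\in J$ are outclassed, by
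Lemma~\ref{lem:rank}(a). The list at the start of the proof leaves exactly the following cases, and
each is vetoed.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
target&source&terminator in&the terminator prefers\\
\midrule
$\pO_C\pP,\ \pO_C\pO,\ \pO_C\pF$&$x_4,\dots,x_7$&$C$&the source, by Lemma~\ref{lem:rank}(b)\\
$y_2$&$x_4,\ x_{11}$&$N_1$&the source, by Lemma~\ref{lem:rank}(b)\\
$y_7$&$x_5,\ x_{10}$&$N_1$&the source, by Lemma~\ref{lem:rank}(c)\\
$y_8$&$x_{10}$&$N_1$&the source, by Lemma~\ref{lem:rank}(c)\\
$y_5$&$x_{10}$&$A$&the source, by Lemma~\ref{lem:rank}(d)\\
$y_7$&$x_2$&$A'B'$&the source, by Lemma~\ref{lem:rank}(d)\\
$y_8$&$x_1$&$A'B'$&the source, by Lemma~\ref{lem:rank}(d)\\
$\pO_A\pF$&$x_6,\dots,x_9$&$A$&$x_7$\\
$\pP_C\pH$&$x_0,\ x_1$&$C$&$x_1$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows the terminator is short at the target, and so prefers its successor. She can
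obtain that successor by staying or by a termination of her own.
\end{proof}

\subsection{The races}

It remains to block the crossing merges. This is the task of the \emph{guards} $i_k$ of
Table~\ref{tab:cycle}.

\begin{lemma}[Opposed interests]\label{lem:opposed}
For large $L$ and every $k$:
\begin{enumerate}[label=(\alph*),nosep]
\item the leaver $j_k$ prefers $y_k$ to $x_k$ and to the target of each of her other terminations at
$x_k$;
\item the guard $i_k$ prefers $x_k$ to $y_k$ and to the target of each of her terminations at $x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Idle targets and entry states are covered by \ref{O1} and Lemma~\ref{lem:rank}(b).

(a) For $k\notin J$ this says that the scheduled move beats its rivals. For $k\in J$ the leaver prefers
$y_k$ to $x_k$ by Lemma~\ref{lem:rank}(a). Her only other active targets are $y_7$ when $k=5$ and $y_8$
when $k=10$. She prefers $x_k$ to these by Lemma~\ref{lem:rank}(c).

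(b) The guard is a senior at $\pH$ or a junior at $\pF$, so her deficit at $x_k$ is negative. Hence
$h_{i_k}(y_k)\le h_{i_k}(x_{k+1})<h_{i_k}(x_k)$. Her terminations into the detours, other than one to
$y_k$, appear in the first seven rows of the last table. The remaining two rows do not concern her,
because $A$ is never a guard and $C$ is not the guard at $x_0$ or $x_1$. A termination by the guard
stays in $\Gamma$ only if both camps are united, that is, if $k\in\{0,3,6,9\}$. Its target is then
$x_{k+1}$, or $x_2$ when $k=0$, or $x_5$ when $k=3$. Finally
\[
h_B(x_2)-h_B(x_0)\sim-\alpha L^5<0,\qquad h_{A'}(x_5)-h_{A'}(x_3)\sim-\kappa\alpha'L^3<0 .\qedhere
\]
\end{proof}

Now fix $L$. Let $r=x_k\cup\{K\}$ be a race state. It determines $K$ and $k$, since $K$ is its only
node that meets both camps. The node $K$ contains every camp that is united at $x_k$. Hence it contains
the guard, and it contains the leaver except possibly when $k\in\{1,4\}$.

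We prescribe two moves at $r$. The guard ends $K$, which leads back to $x_k$. The leaver ends the node
whose termination at $x_k$ leads to $y_k$. At $r$ this move has target
\[
r^*:=\begin{cases}y_k&\text{if $K$ contains the leaver,}\\ x_{k+1}\cup\{K\}&\text{otherwise.}\end{cases}
\]
In the second case $k+1\in\{2,5\}$, so $r^*$ is a race state to which the first case applies. For
$\theta\in(0,1)$ we can therefore extend $h$ to all race states by
\begin{equation}\label{eq:race}
h(r):=(1-\theta)\,h(x_k)+\theta\,h(r^*).
\end{equation}

\begin{lemma}[Pre-emption]\label{lem:race}
For small $\theta$, both prescribed moves at each race state beat all their rivals, and every crossing
merge at a state of $\Gamma$ is vetoed.
\end{lemma}

\begin{proof}
In both cases $h(r^*)\to h(y_k)$ as $\theta\to0$. So for small $\theta$, Lemma~\ref{lem:opposed} and
\eqref{eq:race} give
\[
h_{i_k}(r^*)<h_{i_k}(r)<h_{i_k}(x_k),\qquad h_{j_k}(x_k)<h_{j_k}(r)<h_{j_k}(r^*).
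\]
Thus the guard vetoes the merge from $x_k$ to $r$, and both prescribed moves beat their stays. For a
member of $K$, the targets of her terminations at $r$ are $x_k$ and the targets of her terminations at
$x_k$. Lemma~\ref{lem:opposed} therefore disposes of the guard's other rivals, and of the leaver's if
she belongs to $K$. If she does not, her other terminations break up her own unit. They lead to idle
states at which she is short.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ as in Lemma~\ref{lem:race}. For large $M$ define a process $q$ by
\[
q_{x\to\sigma(x)}=\frac1{MT(x)}\ \text{ at scheduled states},\qquad
q_{r\to x_k}=\frac{1-\theta}2,\quad q_{r\to r^*}=\frac\theta2\ \text{ at race states},
\]
with all remaining probability on the diagonal. Condition \ref{S2} holds by construction. So does
\ref{S3}, since the only active grand states are the states $g_{x_k}$. The equation $q\Phi-\Phi=d$ is
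solved by $\Phi=Mh$ at the scheduled states together with
\[
\Phi(r)=(1-\theta)\Phi(x_k)+\theta\,\Phi(r^*)-2d(r)
\]
at the race states. The value of a crossing agreement enters only through the term $2d(r)$, which does
not grow with $M$. As $M\to\infty$, both $\Phi$ and $q\Phi$ therefore equal $Mh+O(1)$ on the active
states. Fix $M$ so large that, for all active $y,z$ and all $i$,
\[
h_i(y)>h_i(z)\quad\Longrightarrow\quad\Phi_i(y)>\max\{\Phi_i(z),\,(q\Phi_i)(z)\}.
\]

The process $q$ is now fixed; let $q_\Gamma$ be its restriction to $\Gamma$. By
Lemma~\ref{lem:patient} there is $\bar\delta<1$ such that two things hold for all $\delta>\bar\delta$.
First, for active $y$ and $z$, the inequality $h_i(y)>h_i(z)$ implies
$\ell_i(y)>\max\{\ell_i(z),\ell_i^+(z)\}$. Second, if $z$ is idle and $i$ is short there, then
$\ell_i(z)=u_i(z)$ lies below $\ell_i(y)$ for every active $y$. Lemmas~\ref{lem:within}
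and~\ref{lem:race} thus give \ref{S1} and \ref{S4}, and $q$ is a skeleton with class $\Gamma$.

Under $q$, the process started at $\emptyset$ reaches $\Gamma$ almost surely, through scheduled states
only. Choose $t$ such that it does so within $t$ periods with probability greater than
$1-\varepsilon$. This probability is continuous in the transition matrix. Lemma~\ref{lem:completion},
applied to a small enough neighbourhood of $q$, now gives an equilibrium satisfying (i)--(iii).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What the right to withdraw changes.}
Theorems~\ref{thm:unan} and~\ref{thm:main} concern the same games and the same axioms. Under unanimity
a player can defend her current payoff for ever, so a high payoff in the grand coalition is worth at
least its face value to her. Under unilateral termination it is worth only as much as the agreement is
expected to last. Persistence does not help here. It applies to grand states that are entered, and the
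grand states above $\Gamma$ are not entered because they would not last.

\paragraph{Which hypotheses are needed.}
Patience is needed: for small $\delta$ all the games considered here arrive
\citep[Theorem~5.1]{Heitzig2026}. Some lower bound on the number of players is needed, by
Theorem~\ref{thm:four}. The restriction to games without externalities cannot simply be dropped. If
each player always receives a fixed positive fraction of the total payoff, then every realised move
raises all evaluations, and no cycle exists.

\paragraph{What the theorem does not say.}
Theorem~\ref{thm:main} asserts that a failing equilibrium exists, and makes no claim about the other
equilibria. It also uses the latitude that \ref{E1}--\ref{E3} leave in the choice of probabilities.
Those of the skeleton are independent of $\delta$, but may be very small. Those added by
Lemma~\ref{lem:completion} may depend on $\delta$ and be smaller still. We do not claim that these
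equilibria arise from the probability rule of \citet{HeitzigKornek2018}, or from the bargaining
protocol of \citet{Heitzig2026}. Indeed Proposition~\ref{prop:floor} shows that no theorem covering all
games can hold under a fixed floor on the probabilities. For nine or more patient players who may
withdraw alone, a guarantee of arrival in these games must therefore use information about the
negotiation that the payoffs and the axioms do not contain.

\paragraph{Open problems.}
\begin{enumerate}[label=(\arabic*),nosep]
\item Find the least $n$ from which every strictly superadditive game has a cycling equilibrium for
$\delta$ near one. We have shown that it lies between five and nine.
\item Decide whether Theorem~\ref{thm:main} survives when long-term rather than per-period surplus is
shared.
\item Determine which consent rules between the two extremes, such as a majority of the signatories,
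preserve Theorem~\ref{thm:unan}.
\end{enumerate}

\end{document}
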